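\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Lem}{Lemma}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}\,}
\def\ii{{\rm i}}
\def\one{{\bf 1}}
\def\V{{\cal V}}
\def\Pn{\mathbb{P}_n}
\def\R{\mathbb{R}}
\def\Normal{{\rm Normal}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ACE{{\rm ACE}}

\title{\bf An ACE Up the Sleeve: Optimal Estimation With a Censored Covariate When Every Distribution Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of Huntington disease model repeated outcomes as a function of time to diagnosis, a covariate that is right-censored for most subjects. The ACE estimator of Grosser, Lotspeich and Garcia fits such a linear mixed model without a correct imputation model. Its theory assumes normal errors, and it cannot estimate fixed effects that share a column with the random effects. We construct an estimator, ``tilted ACE,'' for the same model with an unknown error distribution. It is consistent and asymptotically normal, and its asymptotic variance never exceeds that of ACE. Under a rank condition, it is strictly more precise for every regression coefficient whenever the errors are not normal. Our main theorem shows that it attains the exact local asymptotic minimax risk for every random effects design, assuming only an error density and tail conditions. The lower bound respects the fact that a censored value exceeds its censoring time, and it allows all characteristic functions to have zeros. When the random effects have mean zero, the construction also estimates the fixed effects that ACE loses, again optimally. This solves a problem posed by those authors.
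\end{abstract}

\noindent{\it Keywords:} Censored data, characteristic function, local asymptotic minimax, measurement error, semiparametric theory

\section{Introduction}

\subsection{Estimating progression when diagnosis times are censored}

People enter studies of Huntington disease at different stages, so their outcomes are best compared on the scale of time to clinical diagnosis. Most leave the study undiagnosed. Imputing their diagnosis times introduces an error whose distribution is unknown.

\citet{GLG} treat this error as a latent variable and eliminate it together with the random effects, following \citet{GM}. Their Theorems 1--3 state that the resulting ACE (active correction for error in imputation) estimator is identifiable, consistent and asymptotically normal whatever the imputation model. Two questions remain. First, the construction and its efficiency rest on normal errors, which is a doubtful assumption for clinical scores. How well can the model be estimated without it? Second, ACE cannot estimate a fixed effect whose column lies in the span of the random effects design. With a random intercept, this excludes the effects of baseline age, sex and genotype. The authors suggest requiring the random effects to have mean zero, and leave the matter open.

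\subsection{Related work on censored covariates and latent effects}

Later work on censored covariates has weakened the assumptions on censoring. The estimator of \citet{Lee} is doubly robust under noninformative censoring. That of \citet{Zhang} is consistent under informative censoring, and efficient when a working model is correct. Both assume a parametric density for the outcome. \citet{Han} give a doubly robust estimator under outcome-dependent censoring.

Models with unrestricted subject effects have also been studied in econometrics. \citet{Cham} obtains the efficiency bound implied by conditional mean restrictions. \citet{AB} use characteristic functions to identify the distributions of the effects and errors. \citet{BP} estimate moments of the effects efficiently within a conditional moment model, and note that the structural model may impose further restrictions. To our knowledge, this literature does not give the best attainable precision in the model of \citet{GLG} when the error distribution is unknown.

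We borrow several ideas. Our basic identity is a version of that of \citet{Kot}, written as a linear moment restriction as in \citet{KSU}. \citet{EW} relax Kotlarski's assumption that characteristic functions have no zeros, using tail conditions among other devices. Reaching efficiency through a growing set of moments follows \citet{FM} and \citet{Newey}. The main new step is to show that our moments exhaust the information in the censored covariate model.

\subsection{Overview}

Section~\ref{sec:methods} defines the model and the estimator. Section~\ref{sec:prop} states its properties, including the main result, Theorem~\ref{th:minimax}. Section~\ref{sec:ri} computes the gain over ACE in the random intercept model, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Notation and model}

We observe $n$ independent, identically distributed subjects and drop the subject index. A subject has $m\le\bar m$ visits at times $s\in\R^m$, where $\bar m$ is fixed, together with outcomes $Y\in\R^m$ and design matrices $Z^a$ and $Z^b$. The diagnosis time $X$ is censored by $C$, so we see $W=\min(X,C)$ and $\Delta=I(X\le C)$. Write $D=(m,s,Z^a,Z^b,W,\Delta)$. The data are $(D,Y)$, with law $P$. The model is
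\begin{equation}\label{model}
Y=Z^a\beta+\alpha(s-X\one)+Z^bb+\epsilon .
\end{equation}
Given $(D,X,b)$, the errors $\epsilon_1,\dots,\epsilon_m$ are independent draws from an unknown distribution $F$ with mean zero and variance $\sigma^2>0$. We estimate $\theta=(\gamma^T,\sigma^2)^T\in\R^p$, where $\gamma=(\beta^T,\alpha)^T$. We treat two versions of \eqref{model} at once.

\begin{itemize}
\item In the \emph{unrestricted model}, the law of $(D,X,b)$ is arbitrary, except that $U=X-W$ is zero if $\Delta=1$ and positive if $\Delta=0$. Censoring may depend on both $X$ and $b$, so conditions (C1) and (C2) of \citet{GLG} need not hold.
\item In the \emph{centered model}, we also assume $\E(b\mid D)=0$.
\end{itemize}

Let $M$ be the orthogonal projection onto the orthogonal complement of the columns of $\{Z^b,(1-\Delta)\one\}$. In the unrestricted model let $N=M$. In the centered model let $N$ project onto the orthogonal complement of $(1-\Delta)\one$. In both cases $MN=M$. Put
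\[
A^0=(Z^a,s-W\one),\qquad A=NA^0,\qquad R=Y-A\gamma .
\]
With $L=Z^bb-\alpha U\one+(I-N)A^0\gamma$, model \eqref{model} gives
\begin{equation}\label{reduced}
R=L+\epsilon,\qquad ML=0,\qquad \E(NL\mid D)=0 .
\end{equation}
We write $\phi$ for the characteristic function of $F$, $\Phi(t)=\prod_j\phi(t_j)$, and $g(t)=\E(e^{\ii t^TL}\mid D)$. Sample means are denoted by $\Pn$ and unit vectors by $e_j$. Inequalities between symmetric matrices refer to the positive semidefinite order.

\subsection{What ACE leaves unused}

For a censored subject $M\one=N\one=0$, so replacing $W$ in $A^0$ by any imputed value leaves $A$ unchanged. In our notation the ACE equations reduce to
\[
\Pn A^TMR=0,\qquad \Pn(|MR|^2-\sigma^2\tr M)=0 .
\]
(For censored subjects, \citet{GLG} print $m-p_b$ degrees of freedom, where $p_b=\dim b$. Unbiasedness requires $\tr M$, which we use.) If $\E|A|^2<\infty$, $\E|M\epsilon|^4<\infty$ and $\E(A^TMA)$ is nonsingular, ACE therefore has influence function
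\[
\varphi_\ACE=\begin{pmatrix}\{\E(A^TMA)\}^{-1}A^TMR\\ (|MR|^2-\sigma^2\tr M)/\E(\tr M)\end{pmatrix},
\qquad \V_\ACE=\Var(\varphi_\ACE).
\]
ACE discards $(I-M)R$. For normal errors this component is independent of $MR$ given $D$. For other errors the two are in general dependent, and we will use that dependence.

\subsection{Identities that hold for all nuisance distributions}

Where $\phi(\tau)\ne0$, let $k(\tau)=\E(\epsilon_1e^{\ii\tau\epsilon_1})/\phi(\tau)$, and apply $k$ to vectors coordinatewise. Since $MR=M\epsilon$ and the errors are independent of each other and of $(D,L)$,
\begin{equation}\label{tilt}
\E[M\{R-k(t)\}e^{\ii t^TR}\mid D]=0\qquad\text{whenever }\Phi(t)\ne0 .
\end{equation}
ACE uses the case $t=0$. To use other values of $t$, we eliminate the unknown function $k$.

Let $\omega=(1+|A|)^{-3}$. An \emph{instrument} is a function $w=\omega I(D\in{\cal E})$, where ${\cal E}$ is a stratum $\{m=m_0\}$ or a rectangle with rational endpoints within a stratum. For an instrument $w$, an index $j\le m_0$ and a frequency $t\in\mathbb Q^{m_0}$, define
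\begin{align*}
u&=\E\{w(MR)_je^{\ii t^TR}\}, & v_l&=\E(wM_{jl}e^{\ii t^TR}),\\
\bar u(\tau)&=\E\Big\{\omega\sum_l(MR)_le^{\ii\tau R_l}\Big\}, & \bar v(\tau)&=\E\Big(\omega\sum_lM_{ll}e^{\ii\tau R_l}\Big).
\end{align*}

\begin{proposition}\label{prop:id}
Suppose $\E|NR|<\infty$. For all such $w,j,t$ and every rearrangement $t'$ of $t$,
\begin{align}
&\E\{w(NR)_j\}=0,\tag{I1}\\
&\E\{w(|MR|^2-\sigma^2\tr M)\}=0,\tag{I2}\\
&u\prod_l\bar v(t_l)-\sum_lv_l\,\bar u(t_l)\prod_{l'\ne l}\bar v(t_{l'})=0,\tag{I3}\\
&\E\big\{w\,I(M=I-\one\one^T/m)\,(e^{\ii t^TR}-e^{\ii t'^TR})\big\}=0.\tag{I4}
\end{align}
\end{proposition}

We prove Proposition~\ref{prop:id} in Appendix~\ref{app:id}.

\subsection{The tilted ACE estimator}

Start from the weighted least squares estimator $\wt\theta$ given by
\[
\wt\gamma=(\Pn\omega A^TA)^{-1}\Pn\omega A^TY,\qquad
\wt\sigma^2=\Pn\omega|M(Y-A\wt\gamma)|^2/\Pn\omega\tr M ,
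\]
defined arbitrarily if an inverse does not exist. Its influence function is
\[
\varphi=\begin{pmatrix}\{\E(\omega A^TA)\}^{-1}\omega A^TNR\\ \omega(|MR|^2-\sigma^2\tr M)/\E(\omega\tr M)\end{pmatrix}.
\]
List the real and imaginary parts of (I1)--(I4) in one sequence, so that the $l$th entry has $\max_j|t_j|\le l$. This entry has the form $\pi_l\{\E\xi_l(\theta)\}=0$. Here $\xi_l(\theta)$ is a known real vector function of $(D,Y,\theta)$, and $\pi_l$ belongs to a finite set of polynomials. With $\dot\xi_l=\partial\xi_l/\partial\theta^T$, the statistic $T_l=\pi_l\{\Pn\xi_l(\wt\theta)\}$ estimates zero and has influence function
\[
\psi_l=\nabla\pi_l(\E\xi_l)^T\{\xi_l-\E\xi_l+(\E\dot\xi_l)\varphi\}.
\]

Choose integers $K=K_n\to\infty$ with $\log K=o(\log n)$. Let $T$ and $\psi$ collect the first $K$ entries. Obtain $\wh\varphi$ and $\wh\psi$ by substituting $\wt\theta$ for $\theta$ and $\Pn$ for $\E$. The \emph{tilted ACE estimator} and its variance estimator are
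\begin{gather*}
\wh\theta=\wt\theta-\wh\Gamma T,\qquad
\wh\Gamma=\Pn(\wh\varphi\wh\psi^T)\{\Pn(\wh\psi\wh\psi^T)+K^{-1}I\}^{-1},\\
\wh\V=\Pn(\wh\varphi-\wh\Gamma\wh\psi)(\wh\varphi-\wh\Gamma\wh\psi)^T+K^{-1}I .
\end{gather*}
The computation consists of one least squares fit and one ridge regression. It involves no imputation model and no density estimate.

\section{Properties of Tilted ACE}\label{sec:prop}

\subsection{Identifiability}

Consider the condition
\begin{enumerate}
\item[(A1)] $P(M\ne0)>0$, and $Ah=0$ almost surely only if $h=0$.
\end{enumerate}
It identifies $\theta$, since $\E(NY\mid D)=A\gamma$ and $\E(|MR|^2\mid D)=\sigma^2\tr M$. In the unrestricted model, (A1) is the population form of the rank condition of \citet{GLG}. In the centered model, $A=A^0$ for uncensored subjects. The second part of (A1) then holds as soon as the fixed effects design has full rank among those subjects, regardless of $Z^b$. Thus centering identifies the intercept and the baseline effects. That observation is elementary. The theorems below show how precisely these effects can be estimated.

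\subsection{Consistency and asymptotic normality}

We add the condition
\begin{enumerate}
\item[(A2)] $\E|NR|^8<\infty$.
\end{enumerate}
In the unrestricted model $NR=M\epsilon$, so (A2) concerns only $F$. Let ${\cal P}_B$ contain the laws in the model with $\E|NR|^8\le B$, $\E(\omega A^TA)\ge B^{-1}I$ and $\E(\omega\tr M)\ge B^{-1}$. Every law satisfying (A1) and (A2) belongs to some ${\cal P}_B$. Let $S$ be the residual from projecting $\varphi$, coordinatewise in $L_2(P)$, onto the closed span of $\psi_1,\psi_2,\dots$. Put $\V=\V(P)=\E(SS^T)$.

\begin{Th}\label{th:an}
In either model, under (A1) and (A2),
\[
n^{1/2}(\wh\theta-\theta)=n^{1/2}\Pn S+o_P(1)\ \to\ \Normal(0,\V)
\]
in distribution, and $\wh\V\to\V$ in probability. Moreover, for all $B$, $a\ne0$ and $z>0$,
\[
\liminf_{n\to\infty}\inf_{P\in{\cal P}_B}P\big\{n^{1/2}|a^T(\wh\theta-\theta)|\le z(a^T\wh\V a)^{1/2}\big\}\ \ge\ \Pr\{|\Normal(0,1)|\le z\}.
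\]
\end{Th}

The proof is in Appendix~\ref{app:an}. Wald intervals are thus valid uniformly over the unknown distributions.

\subsection{Optimality}

For laws $P'$ and $P$ with parameters $\theta'$ and $\theta$, define
\[
d(P',P)=|\theta'-\theta|+\int(1+|y|+|A|)^8\,|dP'-dP| .
\]
Let $\ell\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. The local risk of an estimator $\theta_n^*$ is
\[
{\cal R}_{n,\delta}(\theta_n^*)=\sup_{d(P',P)<\delta}\E_{P'}\,\ell\{n^{1/2}(\theta_n^*-\theta')\},
\]
where $P'$ ranges over laws in the model that satisfy (A1). Consider the conditions
\begin{enumerate}
\item[(A3)] $Y$, $A^0$, $Z^b$ and $X$ have finite eighth moments.
\item[(A4)] $F$ has a density. For almost every $D$, the conditional moment generating function of $Y$ is finite in a neighborhood of the origin, which may depend on $D$.
\end{enumerate}

\begin{Th}\label{th:minimax}
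In either model, let $P$ satisfy (A1) and (A3).
\begin{enumerate}
\item[(a)] Tilted ACE satisfies
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}{\cal R}_{n,\delta}(\wh\theta)\le\E\,\ell\{\Normal(0,\V)\}.
\]
\item[(b)] If (A4) also holds, every sequence of estimators satisfies
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}{\cal R}_{n,\delta}(\theta_n^*)\ge\E\,\ell\{\Normal(0,\V)\}.
\]
This remains true when the law of $D$ is known.
\end{enumerate}
\end{Th}

We prove Theorem~\ref{th:minimax} in Appendix~\ref{app:minimax}. One estimator is therefore exactly optimal at every law satisfying (A1), (A3) and (A4). The error density may be skewed or discontinuous, and $\phi$ may have zeros. Normal mixtures and logistic, Laplace, gamma and uniform errors are all allowed. The random effects may be discrete and may depend on $D$ without any smoothness.

Tilted ACE never uses the inequality $X>C$, whereas every law in the lower bound obeys it for censored subjects. Hence no way of exploiting that inequality, by imputation or otherwise, can lower the local minimax risk.

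\subsection{Comparison with ACE}

Write $\V_{\gamma\gamma}$ for the block of $\V$ that belongs to $\gamma$.

\begin{Th}\label{th:ace}
Assume (A1), (A2) and $\E|A|^2<\infty$.
\begin{enumerate}
\item[(a)] Let $Q(D)$ be a matrix of the same size as $A$, with $\E\{|Q|^2(1+|NR|^2)\}<\infty$ and $\E(Q^TA)$ nonsingular. Then $\V_{\gamma\gamma}$ is at most the asymptotic variance of the solution to $\Pn Q^TNR=0$. If $\E(A^TMA)$ is nonsingular, then $\V\le\V_\ACE$.
\item[(b)] If $F$ is not normal and $\E\{A^TMA\,I(M\one=0)\}$ is nonsingular, then $(\V_\ACE-\V)_{\gamma\gamma}$ is positive definite.
\item[(c)] If $F$ is normal and the model is unrestricted, then $\V=\V_\ACE$.
\end{enumerate}
\end{Th}

The proof is in Appendix~\ref{app:ace}. Part (a) covers complete case least squares and generalized least squares with the true covariance. In (b), $M\one=0$ holds for every censored subject, and for all subjects if there is a random intercept. Under that rank condition, ACE matches tilted ACE in the unrestricted model if and only if the errors are normal.

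\section{The gain in a random intercept model}\label{sec:ri}

The Huntington disease analysis of \citet{GLG} uses a random intercept. For that design, $\V_{\gamma\gamma}$ has a closed form and (A4) is not needed.

\begin{Th}\label{th:ri}
In the unrestricted model with $Z^b=\one$, assume (A1), (A2), $\E|A|^2<\infty$, and that $F$ has finite Fisher information $I_F$ for location. Let $p_D$ be the density of $R$ given $D$, and put
\[
\Lambda=-A^T\nabla\log p_D(R),\qquad {\cal I}=\E(\Lambda\Lambda^T).
\]
Then $\wh\gamma$ has influence function ${\cal I}^{-1}\Lambda$, and $\V_{\gamma\gamma}={\cal I}^{-1}$.
\end{Th}

We prove Theorem~\ref{th:ri} in Appendix~\ref{app:ri}. The function $\Lambda$ is the score for $\gamma$ when $F$ and the law of $(D,L)$ are known. Thus $\wh\gamma$ is adaptive in the sense of \citet{Bickel}.

A score is the conditional expectation of the complete data score, so ${\cal I}\le I_F\E(A^TA)$, with equality if $L$ is a function of $D$. In that case the variance of ACE exceeds ours by the factor $\sigma^2I_F$. The factor is $2$ for Laplace errors. For centered gamma errors with shape $r>2$ it is $r/(r-2)$, which is unbounded.

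In the other direction, ${\cal I}$ is at least the information in $MY$. With two visits and standard Laplace errors, $\epsilon_1-\epsilon_2$ has density $(1+|x|)e^{-|x|}/4$. The variance ratio is then at least $2\int_0^\infty x^2(1+x)^{-1}e^{-x}dx\approx1.19$, whatever the laws of $b$ and $X$.

\section{Discussion}\label{sec:disc}

Tilted ACE keeps the robustness of ACE to imputation error and extends optimality beyond normal errors. In the centered model it also resolves the column space problem.

The results have limits. They are asymptotic, and we have not studied how to choose $K$ or order the identities in a finite sample. The errors must be independent and identically distributed, so dropout driven by the errors is not covered. For general designs the lower bound needs exponential tails. Finally, Theorem~\ref{th:minimax} uses neighborhoods that shrink after $n\to\infty$, as in \citet{Hajek}. We do not claim that $\V(P)$ equals the tangent space bound at $P$ itself for every design.

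\appendix
\begin{center}{\LARGE\bf Appendices}\end{center}

\section{Proof of Proposition~\ref{prop:id}}\label{app:id}

Identities (I1) and (I2) follow from \eqref{reduced}. If $\Phi(t)\ne0$, then \eqref{tilt} gives $u=\sum_lk(t_l)v_l$. Since $k(0)=0$, applying \eqref{tilt} at the frequencies $t_le_j$ also gives $\bar u(t_l)=k(t_l)\bar v(t_l)$. Together these imply (I3). If $\phi(t_l)=0$ for some $l$, then $\bar v(t_l)$ and all the $v_{l'}$ vanish, so (I3) again holds. Finally, if $M=I-\one\one^T/m$, then $L$ is a multiple of $\one$. Hence $R$ is exchangeable given $D$, which proves (I4).

\section{Proof of Theorem~\ref{th:an}}\label{app:an}

Call a quantity \emph{negligible} if it is $O_P(K^cn^{-1/2})$, uniformly over ${\cal P}_B$, for some fixed $c$. A negligible quantity still tends to zero after multiplication by any fixed power of $K$.

On ${\cal P}_B$, $\sigma^2$ is bounded, because $\sigma^2\E(\omega\tr M)=\E(\omega|MR|^2)$. At the true parameter, $|\varphi|$ and $|\xi_l|$ are at most a constant times $1+|NR|^2$. For $l\le K$, the first two derivatives of $\xi_l$ within unit distance of $\theta$ are at most a constant times $K^2(1+|NR|)$. Here the weight $\omega$ absorbs the factors of $|A|$, of which there are at most three.

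Consider the sample means of the $\xi_l$, the $\dot\xi_l$, $\varphi$, and all pairwise products of coordinates of the $\xi_l$ and $\varphi$. There are $O(K^2)$ of them, each with variance $O(K^4/n)$. By Chebyshev's inequality, their largest deviation from their expectations is negligible. Taylor's theorem then shows that
\[
n^{1/2}(\wt\theta-\theta-\Pn\varphi),\qquad n^{1/2}(T-\Pn\psi),\qquad
\{\Pn(|\wh\varphi-\varphi|^2+|\wh\psi-\psi|^2)\}^{1/2}
\]
are negligible. Define
\[
\Gamma_K=\E(\varphi\psi^T)\{\E(\psi\psi^T)+K^{-1}I\}^{-1},\qquad S_K=\varphi-\Gamma_K\psi,\qquad \V_K=\Var(S_K).
\]
The inverses in $\Gamma_K$ and $\wh\Gamma$ have norm at most $K$, so $\wh\Gamma-\Gamma_K$ is negligible. Therefore
\begin{equation}\label{expand}
n^{1/2}(\wh\theta-\theta-\Pn S_K)\quad\text{and}\quad\wh\V-\V_K-K^{-1}I\quad\text{are negligible.}
\end{equation}
Also, $\E|S_K|^4$ is at most a constant times a fixed power of $K$.

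For each $a$, the vector $\Gamma_K^Ta$ minimizes $\E(a^T\varphi-x^T\psi)^2+|x|^2/K$ over $x$. Hence, for every $p\times K$ matrix $\Gamma$,
\begin{equation}\label{ridge}
\V\le\V_K\le\Var(\varphi-\Gamma\psi)+K^{-1}\Gamma\Gamma^T .
\end{equation}
At a fixed $P$, take a fixed $\Gamma$, padded with zeros, that nearly attains the projection defining $S$. This shows $\V_K\to\V$. By Pythagoras' theorem $S_K\to S$ in $L_2(P)$, and \eqref{expand} gives the first two claims.

Along any sequence of laws in ${\cal P}_B$, the variable $n^{1/2}\Pn a^TS_K/\{a^T(\V_K+K^{-1}I)a\}^{1/2}$ has variance at most one and satisfies Lyapunov's condition. Its subsequential limits are therefore centered normal with variance at most one. The denominator is at least $|a|K^{-1/2}$, so \eqref{expand} yields the coverage claim.

\section{Relations Satisfied by the Influence Function}

Assume (A1) and (A2). Fix $a\in\R^p$, put $S_a=a^TS$, and partition $\V a=(h^T,\varsigma)^T$ in the same way as $\theta$.

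\begin{Lem}\label{lem:rel}
There are $\tau_*>0$ and a continuous function $\dot k$ on $(-\tau_*,\tau_*)$, with $\dot k(0)=0$ and $\dot k(-\tau)=\overline{\dot k(\tau)}$, such that for almost every $D$:
\begin{enumerate}
\item[(A)] $\E(S_a\mid D)=0$;
\item[(B)] $\E(S_aNR\mid D)=Ah$ and $\E(S_a|MR|^2\mid D)=\varsigma\,\tr M$;
\item[(C)] for all $t\in(-\tau_*,\tau_*)^m$,
\[
\E[S_aM\{R-k(t)\}e^{\ii t^TR}\mid D]=M\{Ah+\dot k(t)\}\Phi(t)g(t).
\]
\end{enumerate}
\end{Lem}

To prove (A), reweight the law of $D$ by $1+x\rho(D)$, where $\rho$ is bounded with mean zero and $x$ is small. This preserves the model and $\theta$, so the identities still hold. Differentiating them at $x=0$ and using $\E(\varphi\mid D)=0$ gives $\E(\rho\psi_l)=0$. Thus $\E(\psi_l\mid D)=0$ for all $l$, and (A) follows.

For a mean $\E\xi$, define
\[
\partial(\E\xi)=\E(S_a\xi)+(\E\dot\xi)\V a ,
\]
and extend $\partial$ to smooth functions of means by the chain rule. Since $\E(\varphi S_a)=\V a$, the orthogonality $\E(S_a\psi_l)=0$ says that $\partial$ annihilates the left side of each of (I1)--(I4). An integrable function of $D$ that integrates to zero over every set ${\cal E}$ vanishes almost surely. So (I1) gives the first part of (B). Identity (I2), with (A) and $\E(MR\mid D)=0$, gives the second.

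Since $\bar v(0)=\E(\omega\tr M)>0$, we can choose $\tau_*$ so that $\bar v$, and hence $\phi$, has no zero in $(-\tau_*,\tau_*)$. On that interval $k=\bar u/\bar v$, and we put $\dot k=\partial(\bar u/\bar v)$. This function is continuous by dominated convergence and has the stated symmetry. It vanishes at zero by (B). For rational $t$ in the cube, applying $\partial$ to (I3) and dividing by $\prod_l\bar v(t_l)$ gives
\[
\partial u-\sum_lk(t_l)\,\partial v_l=\sum_lv_l\,\dot k(t_l).
\]
By \eqref{tilt}, differentiating the exponential with respect to $\gamma$ contributes nothing on the left. The left side therefore equals
\[
\E\big[wS_a\{M(R-k(t))\}_je^{\ii t^TR}\big]-\E\{w(MAh)_je^{\ii t^TR}\}.
\]
Varying $w$ and $j$ proves (C) for rational $t$. Continuity extends it to the whole cube.

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

\subsection{The upper bound}

Condition (A3) implies (A2), and a sufficiently small $d$-ball about $P$ lies in some ${\cal P}_B$. Given $\varepsilon>0$, choose $\Gamma$ with finitely many nonzero columns such that $\Var(\varphi-\Gamma\psi)\le\V+\varepsilon I$ at $P$. This variance is a continuous function of finitely many means. Their integrands are continuous in $\theta$ and locally bounded by a multiple of $(1+|Y|+|A|)^4$, so the variance is $d$-continuous at $P$. By \eqref{ridge}, $\V_K(P')\le\V+3\varepsilon I$ throughout a small ball once $n$ is large.

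Take any sequence of laws in that ball. By \eqref{expand} and Lyapunov's theorem, every subsequential limit of $n^{1/2}(\wh\theta-\theta')$ is centered normal with variance at most $\V+3\varepsilon I$. By Anderson's lemma, $\E\ell\{\Normal(0,\Sigma)\}$ is nondecreasing in $\Sigma$. Letting $\varepsilon\downarrow0$ proves (a).

The rest of this appendix proves (b). We show that a smoothed version of $S$ can be approximated by scores of submodels at laws arbitrarily close to $P$.

\subsection{Extending the relations to all frequencies}

Let $\nu(t)=\E(S_ae^{\ii t^TR}\mid D)$ and $J=\{j:M_{jj}=0\}$. Call a function of $t$ \emph{flat} if it is unchanged by adding to $t$ any vector in the range of $M$. For example, $g$ is flat, and so is any function of $(t_j)_{j\in J}$.

\begin{Lem}\label{lem:global}
Under (A4), there is a smooth function $\dot\phi$ on $\R$, not depending on $D$, with $\dot\phi(-\tau)=\overline{\dot\phi(\tau)}$, $\dot\phi(0)=\dot\phi'(0)=0$ and $\dot\phi''(0)=-\varsigma$. For almost every $D$ it satisfies
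\begin{equation}\label{global}
\nu(t)=\ii t^TAh\,\Phi(t)g(t)+g(t)\sum_j\dot\phi(t_j)\prod_{l\ne j}\phi(t_l)+\chi_0(t)\prod_{j\notin J}\phi(t_j),\qquad t\in\R^m,
\end{equation}
where $\chi_0$ is smooth and flat and may depend on $D$.
\end{Lem}

To prove the lemma, note that (A4), independence and the Cauchy--Schwarz inequality make $\phi$, $g$ and $\nu$ holomorphic in tubes about their real domains. Near zero put $\lambda(\tau)=\ii\int_0^\tau\dot k$. Since $\phi'=\ii k\phi$ and $g$ is flat, Lemma~\ref{lem:rel}(C) says that, for small $t$ and every $z$ in the range of $M$,
\begin{equation}\label{pde}
z^T\nabla\{\nu/(\Phi g)\}(t)=\ii z^TAh+\sum_lz_l\lambda'(t_l).
\end{equation}

First fix one nonexceptional $D$ with $M\ne0$. Take $j\notin J$ and $z=Me_j/M_{jj}$, so that $z_j=1$. Setting $t=\tau e_j$ in \eqref{pde} continues $\lambda'$ meromorphically to a strip about $\R$. By the identity theorem, \eqref{pde} then holds between meromorphic functions on a tube.

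Let $\tau_0$ be real. Because $g(\tau_0z)=1$, there is a real $t$ near $\tau_0z$ with $t_j=\tau_0$ and $g(t)\ne0$, whose other coordinates avoid the zeros of $\phi$ and the poles of $\lambda'$. Put $q(x)=\{\nu/(\Phi g)\}(t+xz)$. Then $\phi(\tau_0+x)q(x)$ is holomorphic at $x=0$, and by \eqref{pde} so is $q'(x)-\lambda'(\tau_0+x)$. Thus $\lambda'$ has zero residue at $\tau_0$, and any local primitive of $\lambda'$ becomes holomorphic on multiplication by $\phi$. It follows that $\lambda$ continues meromorphically to a neighborhood of $\R$, on which $\dot\phi=\lambda\phi$ is holomorphic. The symmetry of $\dot\phi$ and the values $\dot\phi(0)=\dot\phi'(0)=0$ follow from the properties of $\dot k$.

Now let $D$ be any nonexceptional value, and define
\[
\chi_0(t)=\Big[\frac{\nu(t)}{\Phi(t)}-g(t)\Big\{\ii t^TAh+\sum_l\lambda(t_l)\Big\}\Big]\prod_{j\in J}\phi(t_j).
\]
This is a holomorphic function divided by $\prod_{j\notin J}\phi(t_j)$. By \eqref{pde} and the identity theorem, its derivatives along the range of $M$ vanish. Choose $z$ in that range with $z_j\ne0$ for every $j\notin J$. For any real $t^0$, some real $x$ makes the denominator nonzero at $t^0+xz$. A meromorphic function of one variable with zero derivative is constant, so $\chi_0(t)=\chi_0(t+xz)$ wherever both sides are defined. This extends $\chi_0$ smoothly across $t^0$ and proves \eqref{global}.

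Finally, $\chi_0(0)=\nu(0)=0$. So $\chi_0=0$ and $g=1$ on the range of $M$. Differentiating \eqref{global} twice at zero along a unit vector $z$ in that range gives $\E\{S_a(z^TR)^2\mid D\}=-\dot\phi''(0)$. Sum over an orthonormal basis and use Lemma~\ref{lem:rel}(B) to obtain $\dot\phi''(0)=-\varsigma$.

\subsection{Smoothing within the model}

Let $\kappa$ be the density proportional to $\sum_{j=-1}^1\{\sin(x-j)/(x-j)\}^{10}$, and let $\kappa_\eta(x)=\kappa(x/\eta)/\eta$. The function $\kappa$ is symmetric and entire. On $\R$ it lies between two positive multiples of $(1+|x|)^{-10}$. The Fourier transform $\wh\kappa_\eta$ vanishes outside $[-10/\eta,10/\eta]$. Writing $\lesssim$ for an inequality up to a constant that may depend on $\eta$, we have
\begin{equation}\label{kernel}
|\kappa_\eta(x-z)|\lesssim(1+|z|)^{10}\kappa_\eta(x),\qquad x\in\R,\quad|{\rm Im}\,z|\le\eta .
\end{equation}
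Cauchy's estimate gives $|\kappa_\eta'|\lesssim\kappa_\eta$. The density $f_0=F*\kappa_\eta$ inherits both bounds and satisfies $f_0\gtrsim\kappa_\eta$. We also use the following fact.

\begin{enumerate}
\item[($*$)] If $q$ is smooth, then $q(t)\prod_j\wh\kappa_\eta(t_j)$ is the Fourier transform of a function that is bounded, together with its gradient, by a multiple of $\prod_j\kappa_\eta(r_j)$.
\end{enumerate}
Indeed, we may take $q$ to have compact support. The function is then the convolution of a Schwartz function with $\prod_j\kappa_\eta$, and \eqref{kernel} applies.

Put $\alpha_\eta=\alpha$ if $\alpha\ne0$. If $\alpha=0$, put $\alpha_\eta=\eta$ and reset $U=0$, which does not change $L$. Define
\[
b_\eta=b+\eta\zeta,\qquad U_\eta=U+\eta(1-\Delta)\zeta_0,\qquad \epsilon_\eta=\epsilon+\eta\zeta_1 .
\]
Here $\zeta$ is uniform on $[-1,1]^{p_b}$, $\zeta_0$ is uniform on $(0,1)$, and $\zeta_1$ has independent coordinates with density $\kappa$. These variables are independent of each other and of everything else. Generate $Y_\eta$ from \eqref{model} with these quantities and $(\beta,\alpha_\eta)$. Its law $P_{\eta,0}$ belongs to the model, because $U_\eta>0$ for censored subjects and centering is preserved.

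Given $D$, the difference $Y_\eta-Y$ is independent of $Y$, and $Y$ has a density. The difference also tends to zero in $L_8$ as $\eta\downarrow0$. So the laws converge in total variation and the mean of the weight in $d$ converges. Scheff\'e's lemma gives $d(P_{\eta,0},P)\to0$.

Fix $\eta$. Up to a fixed function of $D$, $Y_\eta$ equals
\[
R_\eta=L_\eta+\epsilon_\eta,\qquad L_\eta=L+\eta Z^b\zeta-\eta\alpha_\eta(1-\Delta)\zeta_0\one .
\]
Let $\bar S=\E(S\mid D,R_\eta)$. By Jensen's inequality,
\begin{equation}\label{jensen}
\E(\bar S\bar S^T)\le\V .
\end{equation}

Next we remove the zeros of $\phi$. Choose $\tau_1\in(0,11/\eta)$ with $|\phi|\ge1/2$ on $[0,\tau_1]$. Let $\vartheta$ be a smooth function with values in $[0,1]$ and compact support in $(0,\infty)$ that equals one on $[\tau_1,11/\eta]$. For complex $c$ put
\[
\phi_c(\tau)=\phi(\tau)+c\,\vartheta(\tau)+\bar c\,\vartheta(-\tau).
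\]
The curve $\phi(\R)$ has planar measure zero, so we may let $c\to0$ through values with $-c\notin\phi(\R)$ and $|c|<1/2$. For these values, $\phi_c$ has no zero in $[-11/\eta,11/\eta]$.

Let $f_c$ have Fourier transform $\phi_c\wh\kappa_\eta$. By ($*$), $|f_c-f_0|+|f_c'-f_0'|\lesssim|c|f_0$. For small $c$, therefore, $f_c$ is a positive density. It obeys \eqref{kernel}, since $f_c-f_0$ is the convolution of $\kappa_\eta$ with a Schwartz function. It has the mean and variance of $f_0$, since $\phi_c=\phi$ near zero. Let $P_{\eta,c}$ be the law obtained by replacing the error density $f_0$ with $f_c$, and let $p_c$ be the corresponding density of $R_\eta$ given $D$. Then $p_c/p_0\to1$ uniformly, so $d(P_{\eta,c},P_{\eta,0})\to0$.

\subsection{Splitting the smoothed influence function}

Let $\dot f$ have Fourier transform $\dot\phi\,\wh\kappa_\eta$. By Lemma~\ref{lem:global} and ($*$), $\dot f$ is real and
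\begin{equation}\label{fdot}
|\dot f|+|\dot f'|\lesssim f_c,\qquad \int\dot f=\int x\dot f=0,\qquad\int x^2\dot f=\varsigma .
\end{equation}
At $P_{\eta,c}$, move $\gamma$ in direction $h$ and the error density in direction $\dot f$, keeping the law of $(D,b_\eta,U_\eta)$ fixed. The outcome moves in direction $Ah+\Upsilon$, where $\Upsilon=(I-N)A^0h-h_\alpha U_\eta\one$ and $h_\alpha$ is the last coordinate of $h$. Note that $N\Upsilon=0$. The score of this path is
\[
S^{(1)}_c=\E_{\eta,c}\Big[\sum_j\frac{\dot f(\epsilon_{\eta j})-(Ah+\Upsilon)_jf_c'(\epsilon_{\eta j})}{f_c(\epsilon_{\eta j})}\ \Big|\ D,R_\eta\Big].
\]
The uniform bounds on $f_c-f_0$ and $f_c'-f_0'$, with (A3), give $S^{(1)}_c\to S^{(1)}_0$ in $L_2(P_{\eta,0})$.

Put $\mu_0=(a^T\bar S-S_0^{(1)})p_0$. Lemma~\ref{lem:rel}(A) and (B), together with \eqref{fdot}, give for almost every $D$
\begin{equation}\label{mom}
\int\mu_0(r)\,dr=0,\qquad\int Nr\,\mu_0(r)\,dr=Ah-Ah=0 .
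\end{equation}
When we compute the Fourier transform of $\mu_0$, the first two terms of \eqref{global} cancel. What remains is $\chi_1(t)\prod_{j\notin J}\phi(t_j)\prod_j\wh\kappa_\eta(t_j)$, where
\[
\chi_1(t)=\chi_0(t)\,\E\{e^{\ii t^T(L_\eta-L)}\mid D\}-\E(\ii t^T\Upsilon\,e^{\ii t^TL_\eta}\mid D)\prod_{j\in J}\phi(t_j)
\]
is smooth and flat. Define $\mu_c$ by the Fourier transform $\chi_1(t)\prod_{j\notin J}\phi_c(t_j)\prod_j\wh\kappa_\eta(t_j)$. The transform is unchanged near zero, so $\mu_c$ also satisfies \eqref{mom}.

For fixed $D$, \eqref{kernel} bounds $p_0$ below by a positive multiple of $\prod_j\kappa_\eta(r_j)$. Hence ($*$) gives $\sup_r|\mu_c-\mu_0|/p_0=O(|c|)$ for almost every $D$. Let $S^{(2)}_c=\mu_c/p_c$ for those $D$ at which this supremum is at most $|c|^{1/2}$, and let $S_c^{(2)}=0$ otherwise. By dominated convergence,
\begin{equation}\label{split}
S^{(1)}_c+S^{(2)}_c\to a^T\bar S\quad\text{in }L_2(P_{\eta,0})\text{ as }c\to0 .
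\end{equation}

For our nonzero values of $c$, the restriction of $1/\phi_c$ to the support of $\wh\kappa_\eta$ has a smooth extension to $\R$. The transform of $\mu_c$ is therefore $\prod_j(\phi_c\wh\kappa_\eta)(t_j)$ times a smooth flat function. A flat function depends only on $(I-M)t$, and we may cut it off for large $|(I-M)t|$ without changing the product. Thus, for almost every $D$, there is a Schwartz function $\dot g$ on $\ker M$ such that
\begin{equation}\label{mix}
\mu_c(r)=\int_{\ker M}\prod_jf_c(r_j-l_j)\,\dot g(l)\,dl,\qquad\int\dot g(l)\,dl=0,\qquad\int Nl\,\dot g(l)\,dl=0 .
\end{equation}
The last two equations follow from \eqref{mom}, since $f_c$ has mean zero.

\subsection{Respecting the censoring inequality}

The function $\dot g$ may put mass on values of $L$ that would require $X<C$. The next lemma shows that such values are not needed. Let $G=1$ in the unrestricted model and $G=(1,b_\eta^T)^T$ in the centered model. Call a bounded function $\rho(D,b_\eta,U_\eta)$ \emph{admissible} if $\E(\rho G\mid D)=0$. For small $x$, reweighting the latent law by $1+x\rho$ then preserves the model and the law of $D$.

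\begin{Lem}\label{lem:dense}
$S_c^{(2)}$ lies in the $L_2(P_{\eta,c})$ closure of $\{\E(\rho\mid D,R_\eta):\rho\text{ admissible}\}$.
\end{Lem}

To prove this, let $H(D,R_\eta)$ be square integrable and orthogonal to that linear space. We must show that $\E(HS_c^{(2)})=0$. Define
\[
\Psi_D(l)=\int H(D,r)\prod_jf_c(r_j-l_j)\,dr .
\]
For fixed $D$, $p_c$ is bounded below by a positive multiple of $\prod_jf_c(r_j)$. By \eqref{kernel} for $f_c$, the integral therefore converges absolutely for almost every $D$, with a bound that is polynomial in $|l|$. The same inequality shows that $\Psi_D$ is real analytic. Write $\Psi=\Psi_D(L_\eta)=\E(H\mid D,b_\eta,U_\eta)$.

For an integer $n_1$, let $I_1=I(|G|+|\Psi|\le n_1)$. Let $c_1(D)$ be the least squares coefficient of $\Psi$ on $G$, computed conditionally on $D$ with weight $I_1$. For each integer $n_2$, the function
\[
\rho=I_1\,\{\Psi-G^Tc_1(D)\}\,I\{|c_1(D)|\le n_2\}
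\]
is admissible. Hence $0=\E(\rho H)=\E(\rho\Psi)=\E(\rho^2)$. For almost every $D$, then, $\Psi$ agrees with a linear function of $G$ on a set of positive conditional probability.

Given $D$, the vector $(b_\eta,U_\eta)$ has a Lebesgue density if $\Delta=0$, and $b_\eta$ has one if $\Delta=1$. Real analytic functions that agree on a set of positive Lebesgue measure agree everywhere. So the agreement extends to all real values of these variables, including negative $U_\eta$. Since $\alpha_\eta\ne0$, the corresponding values of $L_\eta$ fill $\ker M$.

It follows that $\Psi_D$ is constant on $\ker M$ in the unrestricted model. In the centered model it is affine on $\ker M$ and constant along $(1-\Delta)\one$. In both cases it is an affine function of $Nl$. Fubini's theorem and \eqref{mix} now give $\int H\mu_c\,dr=\int\Psi_D\,\dot g\,dl=0$ for almost every $D$. This proves the lemma.

\subsection{A nearly least favorable submodel}

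Fix $\delta,\varepsilon>0$, and choose $\eta$ with $d(P_{\eta,0},P)<\delta/3$. Carry out the construction for $a=e_1,\dots,e_p$, obtaining $h_r$ and $\dot f_r$ for $r=1,\dots,p$. By \eqref{jensen}, \eqref{split} and Lemma~\ref{lem:dense}, we can choose $c$ with $d(P_{\eta,c},P)<2\delta/3$, and admissible $\rho_1,\dots,\rho_p$, with the following property. The $p$ functions $S^{(1)}_{c,r}+\E(\rho_r\mid D,R_\eta)$ have covariance matrix ${\cal J}\le\V+\varepsilon I$ under $P_{\eta,c}$.

For small $x\in\R^p$, add $\sum_rx_rh_r$ to the regression coefficients, use the error density $f_c+\sum_rx_r\dot f_r$, and reweight the latent law by $1+\sum_rx_r\rho_r$. These laws belong to the model and have the same law of $D$ as $P$. By \eqref{fdot}, their parameters are $\theta(x)=\theta(0)+\V x$. By (A3) and Scheff\'e's lemma, they lie within distance $\delta$ of $P$ when $x$ is small.

The complete data densities are continuously differentiable in $x$, with scores bounded by a multiple of $1+|A^0|+U_\eta$. That family is therefore differentiable in quadratic mean. This property passes to the observed data, with the score replaced by its conditional expectation \citep{LY}. So the observed information at $x=0$ is ${\cal J}$. Give each subject an additional independent $\Normal(\varepsilon^{1/2}x,I)$ observation, which an estimator is free to ignore. The information becomes ${\cal J}+\varepsilon I$, which is nonsingular.

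We now use the local asymptotic minimax theorem \citep[Theorem 8.11]{vdV}. In a family that is differentiable in quadratic mean with nonsingular information $\Sigma$, it bounds the limiting local maximum risk for a parameter with derivative $\dot\theta$ from below by $\E\ell\{\Normal(0,\dot\theta\Sigma^{-1}\dot\theta^T)\}$. Together with Anderson's lemma, this gives
\[
\liminf_{n\to\infty}{\cal R}_{n,\delta}(\theta_n^*)\ge\E\,\ell\big[\Normal\{0,\V(\V+2\varepsilon I)^{-1}\V\}\big].
\]
The covariance on the right tends to $\V$ as $\varepsilon\downarrow0$, even if $\V$ is singular. This proves (b).

\section{Proof of Theorem~\ref{th:ace}}\label{app:ace}

\emph{Part (a).} The solution to $\Pn Q^TNR=0$ has influence function $\varphi_Q=\{\E(Q^TA)\}^{-1}Q^TNR$. Lemma~\ref{lem:rel}(B) gives $\E(\varphi_QS_a)=h$ for every $a$. If $S_\gamma$ denotes the $\gamma$-coordinates of $S$, it follows that $\Var(\varphi_Q)-\V_{\gamma\gamma}=\Var(\varphi_Q-S_\gamma)\ge0$. In the same way,
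\begin{equation}\label{gap}
\E(\varphi_\ACE S^T)=\V,\qquad\V_\ACE-\V=\Var(\varphi_\ACE-S)\ge0 .
\end{equation}

\emph{Part (b).} Suppose that $a^T(\V_\ACE-\V)a=0$ for some $a=(a_\gamma^T,0)^T\ne0$. By \eqref{gap}, $S_a=a^T\varphi_\ACE$ and $\V a=\V_\ACE a$. Thus $h=\sigma^2\{\E(A^TMA)\}^{-1}a_\gamma\ne0$, and $S_a=z^T\epsilon/\sigma^2$ with $z=MAh$.

Near zero let $q=-(\log\phi)''$. Independence of the errors gives
\[
\E[\epsilon_l\{\epsilon_j-k(t_j)\}e^{\ii t^T\epsilon}]=I(j=l)\,q(t_j)\Phi(t).
\]
Apply Lemma~\ref{lem:rel}(C) at $t=\tau e_j$, with $\tau$ small enough that $\Phi g\ne0$. Since $q(0)=\sigma^2$ and $Mz=z$, we obtain
\[
[z_j\{q(\tau)/\sigma^2-1\}-\dot k(\tau)]\,Me_j=0 .
\]
If $z_j\ne0$, then $Me_j\ne0$, so $\dot k(\tau)=z_j\{q(\tau)/\sigma^2-1\}$. By the rank condition, there is a nonexceptional $D$ with $M\one=0$ and $z\ne0$. The coordinates of this $z$ sum to zero, so one is positive and another is negative. Comparing the two forces $q=\sigma^2$ near zero. Hence $\phi(\tau)=e^{-\sigma^2\tau^2/2}$ near zero, and $F$ has all the moments of a normal distribution. These moments determine $F$, so $F$ is normal. This contradiction proves (b).

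\emph{Part (c).} Here $A=MA$. For $\theta'$ near $\theta$, keep the law of $\{D,(I-M)Y\}$ fixed, and conditionally on these variables let $MY\sim\Normal(A\gamma',\sigma'^2M)$. These laws pass through $P$. They need not belong to the model, but each satisfies (I1)--(I4) at $\theta'$. Indeed, \eqref{tilt} holds with $k(\tau)=\ii\sigma'^2\tau$, and the residual is exchangeable when $M=I-\one\one^T/m$.

The family is differentiable in quadratic mean, with score $\Lambda_0=\V_\ACE^{-1}\varphi_\ACE$ at $\theta$. Direct calculation gives $\E(\varphi\Lambda_0^T)=I$. Differentiating the identities along the family then gives $\E(\psi_l\Lambda_0^T)=0$ for every $l$. Therefore $\E(S\Lambda_0^T)=I$, that is, $\E(S\varphi_\ACE^T)=\V_\ACE$. By \eqref{gap}, $\V=\V_\ACE$.

\section{Proof of Theorem~\ref{th:ri}}\label{app:ri}

The function $\Lambda$ is square integrable, since it is the conditional expectation of the complete data location score. For every function $\xi$ in our list, integration by parts in $R$ gives
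\begin{equation}\label{parts}
\E(\xi\Lambda^T)=-\E(\partial\xi/\partial\gamma^T).
\end{equation}
Likewise $\E(\Lambda\varphi^T)=(I,0)$. Hence $\E(\Lambda\psi_l)=0$ for all $l$, and $\E(\Lambda S_\gamma^T)=I$.

Take $a=(a_\gamma^T,0)^T$, so that $h=\V_{\gamma\gamma}a_\gamma$. Every subject has $M=I-\one\one^T/m$. Apply the operator $\partial$ from the proof of Lemma~\ref{lem:rel} to (I4), and use \eqref{parts}. This shows that $\E\{(S_a-h^T\Lambda)e^{\ii t^TR}\mid D\}$ is symmetric in the coordinates of $t$. Since $p_D$ is symmetric, uniqueness of Fourier transforms shows that $S_a-h^T\Lambda$ is a symmetric function of $R$ given $D$.

All coordinates of $\E\{(S_a-h^T\Lambda)\nabla\log p_D(R)\mid D\}$ are therefore equal. Because $A^T\one=0$, we conclude that $\E\{\Lambda(S_a-h^T\Lambda)\}=0$. Thus $a_\gamma={\cal I}\,\V_{\gamma\gamma}a_\gamma$ for every $a_\gamma$, so $\V_{\gamma\gamma}={\cal I}^{-1}$. Finally, $\Var(S_\gamma-{\cal I}^{-1}\Lambda)=\V_{\gamma\gamma}-{\cal I}^{-1}=0$, which identifies the influence function.

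\end{document}
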